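\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Counting Approach to the Age of Information in the
$M/M/I_{\max}/I_{\max}^*$ System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The age of information (AoI) measures how old the freshest status update
at a receiver is. When updates can overtake one another, a single delivery
may make several others useless, which complicates the analysis of the age.
Rizk and Le Boudec found the exact stationary AoI density for such a system
with Poisson generation, independent exponential delays and a finite window
of non-obsolete messages. Their proof combines Palm inversion, time reversal
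and the inversion of matrix-valued Laplace transforms. In this paper, we
give a short proof that uses none of these tools. The age is at least $x$
exactly when the number of admissions in the last $x$ time units does not
exceed the current occupancy of the window. The joint law of these two
counters satisfies scalar first-order equations that are solved one at a
time. We obtain the density as a sum of polynomials times exponentials, with
an explicit recursion for the polynomials, for all positive rates and all
finite window sizes.
\end{abstract}

\section{Introduction}

A controller that acts on remote sensor readings needs these readings to be
recent. The age of information (AoI)~\cite{Kaul12} quantifies this
requirement as the difference between the current time and the largest
timestamp received. To dimension a system for a given probability of stale
information, one needs the whole distribution of the age.

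Rizk and Le Boudec~\cite{RLB} determined this distribution for a
window-controlled channel in which messages overtake one another, called the
$M/M/I_{\max}/I_{\max}^*$ system. Their main result~\cite[Thm.~V.1]{RLB}
expresses the stationary density as a finite sum of polynomials times
exponentials, with computable coefficients. Its proof starts from Palm
inversion, which calls for the joint law of the age at a delivery and the
time to the next delivery. This law is split into two first-passage
problems, one for the window occupancy and one for its time reversal. Both
are solved by matrix transforms, which are then inverted and inserted into
a double integral.

We prove the result by comparing two counters. The comparison follows the
classical argument for the distributional form of Little's
law~\cite{Haji71,Bertsimas95}. It is also a version of the known fact that
the age exceeds $x$ when no message from the last $x$ time units has been
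delivered~\cite{Dadlani26,Cao26}.

Our proof has three \textbf{main differences} from the one in~\cite{RLB}.
(i)~The system is observed at a fixed time, so the dependence between an age
and the following cycle length never has to be computed. (ii)~One forward
equation replaces both first-passage problems, and no reversed or absorbing
chain is constructed. (iii)~The polynomials are produced directly in the
time domain, with no matrix or transform to invert.

The paper makes the following contributions for the stationary
$M/M/I_{\max}/I_{\max}^*$ system:
\begin{itemize}
\item We derive the AoI density from two short lemmas
(Theorem~\ref{thm:main}). The derivation includes the parameter values at
which decay rates coincide.
\item We show that the same equations contain the age at deliveries, and
that they yield the particular expression for the density given
in~\cite{RLB} (Corollary~\ref{cor:rlb}).
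\end{itemize}
No result of~\cite{RLB} is used in the proofs.

\section{Problem Statement and System Model}
\label{sec:model}

The model is that of~\cite{RLB}. Fix $\lambda,\mu>0$ and an integer
$N=I_{\max}\geq 1$. A sender generates timestamped messages as a Poisson
process of rate $\lambda$. A new message is \emph{admitted} if fewer than
$N$ messages are outstanding, and is lost otherwise. The delays of admitted
messages are exponential with rate $\mu$, independent of one another and of
the generation process. An admitted message is \emph{outstanding} until it,
or a newer message, reaches the receiver. A message that has been overtaken
affects neither the window nor the age. We therefore use the word
\emph{delivery} only for the reception of an outstanding message, which is
also called an informative message.

Let $Z_t$ be the number of outstanding messages at time $t$, and let $U_t$
be the largest timestamp delivered up to and including time $t$. The age is
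\[
X_t=t-U_t .
\]
We take the system to be stationary on the whole time axis, and we seek the
probability density function (PDF) $f$ of $X_0$. Table~\ref{tab:notation}
collects the notation.

\begin{table}[t]
\caption{Notation}
\label{tab:notation}
\centering
\begin{tabular}{|cp{6cm}|}
\hline
$\lambda$, $\mu$ & Generation rate; rate of the exponential delay\\
$N$ & Window size $I_{\max}$\\
$Z_t$ & Number of outstanding messages\\
$p_n$, $d_n$ & Stationary probability and exit rate of state $n$\\
$U_t$, $X_t$ & Largest delivered timestamp; age $t-U_t$\\
$K_x$ & Number of admissions during $(0,x]$\\
$F_{n,k}(x)$ & $\Prob(Z_x=n,\ K_x\leq k)$\\
$f(x)$ & Stationary PDF of the age\\
\hline
\end{tabular}
\end{table}

\section{A Counting Approach to the AoI}
\label{sec:counting}

\subsection{The Window Occupancy}

An admission raises $Z_t$ by one. The delivery of the $(n+1)$th newest
outstanding message leaves exactly $n$ messages outstanding. Hence $Z_t$ is
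an irreducible Markov chain on $\{0,\dots,N\}$ that jumps from $n<N$ to
$n+1$ at rate $\lambda$, and from $m$ to each $n<m$ at rate $\mu$. The total
rate out of state $n$ is
\begin{equation}
d_n=\lambda\ind{n<N}+n\mu .
\label{eq:d}
\end{equation}
Put $q_n=\Prob(Z_0\geq n)$, so that $q_0=1$ and $q_{N+1}=0$. For
$1\leq n\leq N$, equating the flows into and out of $\{n,\dots,N\}$ gives
$\lambda(q_{n-1}-q_n)=n\mu q_n$. The stationary probabilities are therefore
\begin{equation}
p_n=q_n-q_{n+1},\quad
q_n=\prod_{j=1}^{n}\frac{\lambda}{\lambda+j\mu},\quad 0\leq n\leq N .
\label{eq:p}
\end{equation}

Almost surely the chain has jumped downwards before time $t$, so $U_t$ is
finite. By definition, the outstanding messages are the admitted ones that
are newer than every delivered message. Thus
\begin{equation}
Z_t=\text{number of admissions during }(U_t,t] .
\label{eq:Z}
\end{equation}
In particular, $U_t$ is the time of the $(Z_t+1)$th most recent upward jump
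of $Z$, so $X$ is stationary together with $Z$.

\subsection{Counting Admissions}

For $x\geq0$, let $K_x$ be the number of admissions during $(0,x]$. Define
\[
F_{n,k}(x)=\Prob(Z_x=n,\ K_x\leq k),\qquad 0\leq k\leq n\leq N,
\]
and set $F_{n,-1}=0$ for every $n$. The tail of the age is the sum of the
diagonal of this triangular array.

\begin{lemma}
\label{lem:count}
For every $x\geq0$,
\begin{equation}
\Prob(X_0\geq x)=\Prob(K_x\leq Z_x)=\sum_{n=0}^{N}F_{n,n}(x).
\label{eq:tail}
\end{equation}
\end{lemma}

\begin{proof}
We apply \eqref{eq:Z} at time $x$. If $U_x\leq0$, then
$(0,x]\subseteq(U_x,x]$ and so $K_x\leq Z_x$. If $U_x>0$, then $(0,x]$
contains $(U_x,x]$ and also the admission at $U_x$, so $K_x>Z_x$. Hence
$X_x\geq x$ if and only if $K_x\leq Z_x$. By stationarity, $X_x$ has the law
of $X_0$.
\end{proof}

\begin{lemma}
\label{lem:ode}
For $0\leq k\leq n\leq N$ we have $F_{n,k}(0)=p_n$ and
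\begin{equation}
F_{n,k}'+d_nF_{n,k}=\lambda F_{n-1,k-1}+\mu\sum_{m=n+1}^{N}F_{m,k}.
\label{eq:ode}
\end{equation}
\end{lemma}

\begin{proof}
The pair $(Z_x,K_x)$ is a Markov chain with bounded rates, and $K_0=0$.
It leaves the set $\{Z=n,\,K\leq k\}$ at rate $d_n$. It enters this set by
an admission from $\{Z=n-1,\,K\leq k-1\}$, at rate $\lambda$, or by a
delivery from $\{Z=m,\,K\leq k\}$ with $m>n$, at rate $\mu$. So
\eqref{eq:ode} is Kolmogorov's forward equation, summed over the set.
\end{proof}

\section{Computing the Age Distributions}

\subsection{The Age at an Arbitrary Time}

It remains to solve \eqref{eq:ode}. For a polynomial $P$ and a real number
$\delta$, define the polynomial
\[
(T_\delta P)(x)=
\begin{cases}
\sum_{r\geq0}(-1)^r\delta^{-r-1}P^{(r)}(x), & \delta\neq0,\\[3pt]
\int_0^xP(u)\,du, & \delta=0,
\end{cases}
\]
where $P^{(r)}$ is the $r$th derivative. In both cases
\begin{equation}
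(T_\delta P)'+\delta\,T_\delta P=P ;
\label{eq:T}
\end{equation}
for $\delta\neq0$ the left-hand side is a finite telescoping sum.

\begin{theorem}
\label{thm:main}
For all $\lambda,\mu>0$ and every finite $N=I_{\max}\geq1$, the age in the
stationary $M/M/I_{\max}/I_{\max}^*$ system has, for $x\geq0$, the tail and
the PDF
\begin{align}
\Prob(X_0>x)&=\sum_{i=0}^{N}R_i(x)\,e^{-d_ix},\label{eq:ccdf}\\
f(x)&=\sum_{i=0}^{N}\bigl(d_iR_i(x)-R_i'(x)\bigr)e^{-d_ix},\label{eq:pdf}
\end{align}
where
\begin{itemize}
\item $d_i$ is given by \eqref{eq:d}, and $R_i=\sum_{n=0}^{N}P^i_{n,n}$;
\item the polynomials $P^i_{n,k}$, $0\leq i\leq N$, are computed for
$k=0,\dots,N$ and, within each $k$, for $n=N,\dots,k$, from $P^i_{n,-1}=0$
and
\begin{equation}
\begin{split}
P^i_{n,k}={}&T_{d_n-d_i}\Bigl(\lambda P^i_{n-1,k-1}
+\mu\sum_{m=n+1}^{N}P^i_{m,k}\Bigr)\\
&+\gamma_{n,k}\ind{i=n};
\end{split}
\label{eq:rec}
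\end{equation}
\item the constant is $\gamma_{n,k}=p_n-\sum_{i\neq n}P^i_{n,k}(0)$, with
$p_n$ from \eqref{eq:p}.
\end{itemize}
\end{theorem}

\begin{proof}
We show by induction, in the stated order, that
\begin{equation}
F_{n,k}(x)=\sum_{i=0}^{N}P^i_{n,k}(x)\,e^{-d_ix}.
\label{eq:F}
\end{equation}
The right-hand side of \eqref{eq:ode} involves only earlier pairs of
indices. For any polynomial $P$,
\[
\Bigl(\frac{d}{dx}+d_n\Bigr)\bigl(Pe^{-d_ix}\bigr)
=\bigl(P'+(d_n-d_i)P\bigr)e^{-d_ix}.
\]
So, by \eqref{eq:T}, \eqref{eq:rec} and the induction hypothesis, the sum in
\eqref{eq:F} solves \eqref{eq:ode}. Since $P^n_{n,k}(0)=\gamma_{n,k}$, its
value at $0$ is $p_n$. A scalar linear first-order equation has a unique
solution with a given initial value, which proves \eqref{eq:F}.

By Lemma~\ref{lem:count}, $\Prob(X_0\geq x)$ equals the right-hand side of
\eqref{eq:ccdf}. This function is smooth on $[0,\infty)$, so $X_0$ has no
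atoms, and differentiation gives \eqref{eq:pdf}.
\end{proof}

This completes the derivation of the density. The rest of this section
connects it with the quantities in which~\cite{RLB} states the result.

\subsection{The Age at Deliveries}

For $n<m$, let $g^\circ(\cdot|m,n)$ be the PDF of the age just after a
typical jump $m\to n$ of $Z$. That is, the tail of this law at $x$ is the
rate of jumps $m\to n$ that set the age to $x$ or more, divided by the rate
$\mu p_m$ of all jumps $m\to n$.

Such a jump delivers the $(n+1)$th most recently admitted message. The age
of this message is at least $x$ exactly when at most $n$ admissions occurred
in the last $x$ time units. By stationarity, the probability that this holds
while $Z=m$ is $F_{m,n}(x)$. In state $m$ the jump has rate $\mu$ whatever
the past, so the first of the two rates is $\mu F_{m,n}(x)$. Therefore
\begin{equation}
g^\circ(x|m,n)=-F_{m,n}'(x)/p_m .
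\label{eq:g}
\end{equation}
Deliveries occur at the total rate $\hat\lambda=\mu\E[Z_0]$, and the
fraction of type $m\to n$ is $p^\circ_{m,n}=\mu p_m/\hat\lambda$. The age
just after a typical delivery thus has the tail
$\sum_{n<m}F_{m,n}(x)/\E[Z_0]$, the normalized off-diagonal sum of the same
array.

\subsection{The Expression of Rizk and Le Boudec}

Let $h(\cdot|n)$ be the PDF of the time to the next delivery from state $n$,
and put $H_n(t)=\int_t^\infty h(s|n)\,ds$. Until that delivery, $Z$ only
moves upwards. Hence $H_n(t)=(e^{Bt}\mathbf 1)_n$, where $\mathbf 1$ is the
column of ones and the nonzero entries of $B$ are $B_{n,n}=-d_n$ and
$B_{n,n+1}=\lambda$. By \eqref{eq:F} and \eqref{eq:g}, and because $B$ is
triangular, there are polynomials $\pi^{i,m,n}$ and $\tilde\pi^{j,n}$ with
\begin{align*}
g^\circ(u|m,n)&=\sum_{i=0}^{N}\pi^{i,m,n}(u)\,e^{-d_iu},\\
h(t|n)&=\sum_{j=0}^{N}\tilde\pi^{j,n}(t)\,e^{-d_jt}.
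\end{align*}
The next statement holds for any such polynomials. It is
\cite[Thm.~V.1]{RLB}, with two details of the printed formula made precise
as described in the Appendix.

\begin{corollary}
\label{cor:rlb}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}
f(x)=\hat\lambda\sum_{i,j=0}^{N}\sum_{n<m}p^\circ_{m,n}\,e^{-d_jx}
\sum_{l}\tilde c_l(x)J_l(x,d_i-d_j),
\label{eq:rlb}
\end{equation}
where
\begin{itemize}
\item for given $i,j,m,n$, $\tilde c_l(x)$ is the coefficient of $u^l$ in
\[
\pi^{i,m,n}(u)\sum_{r\geq0}d_j^{-r-1}(\tilde\pi^{j,n})^{(r)}(x-u);
\]
\item $J_l(x,\delta)=\int_0^xu^le^{-\delta u}du$, which is $x^{l+1}/(l+1)$
for $\delta=0$ and otherwise is
\[
\frac{l!}{\delta^{l+1}}
-e^{-\delta x}\sum_{v=0}^{l}\frac{l!\,x^v}{v!\,\delta^{l-v+1}} .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Let $y$ be the row vector with entries $y_n=-F_{n,n}'$, so that
$f=y\mathbf 1$ by \eqref{eq:tail}. Take $k=n$ in \eqref{eq:ode}. At $x=0$,
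the balance equations of $Z$ give $y(0)=0$. Differentiating \eqref{eq:ode}
and using \eqref{eq:g} gives $y'=yB+w$, where
$w_n=\hat\lambda\sum_{m>n}p^\circ_{m,n}\,g^\circ(\cdot|m,n)$. Hence
$y(x)=\int_0^xw(u)e^{B(x-u)}du$, and
\[
f(x)=\hat\lambda\sum_{n<m}p^\circ_{m,n}
\int_0^xg^\circ(u|m,n)\,H_n(x-u)\,du .
\]
Integration by parts gives
$H_n(t)=\sum_je^{-d_jt}\sum_{r}d_j^{-r-1}(\tilde\pi^{j,n})^{(r)}(t)$.
The integrand is therefore
$\sum_{i,j,l}e^{-d_jx}\,\tilde c_l(x)\,u^le^{-(d_i-d_j)u}$, which yields
\eqref{eq:rlb}.
\end{proof}

\section{Evaluation}

Small systems can be solved by hand. Take $N=2$ and $\lambda=\mu=1$. Then
$(p_0,p_1,p_2)=(\frac12,\frac13,\frac16)$ and $(d_0,d_1,d_2)=(1,2,2)$, so two
decay rates coincide. The six steps of \eqref{eq:rec} give
\begin{align*}
F_{2,0}&=\tfrac16e^{-2x},\\
F_{1,0}&=\bigl(\tfrac13+\tfrac x6\bigr)e^{-2x},\\
F_{0,0}&=\tfrac76e^{-x}-\bigl(\tfrac23+\tfrac x6\bigr)e^{-2x},\\
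F_{2,1}&=\bigl(\tfrac16+\tfrac x3+\tfrac{x^2}{12}\bigr)e^{-2x},\\
F_{1,1}&=\tfrac76e^{-x}
-\bigl(\tfrac56+\tfrac x2-\tfrac{x^2}{12}-\tfrac{x^3}{36}\bigr)e^{-2x},\\
F_{2,2}&=\tfrac76e^{-x}
-\bigl(1+\tfrac{5x}6+\tfrac{x^2}{4}-\tfrac{x^3}{36}
-\tfrac{x^4}{144}\bigr)e^{-2x}.
\end{align*}
Summing the diagonal and differentiating, we find
\[
f(x)=\tfrac72e^{-x}
-\bigl(\tfrac72+\tfrac{8x}3+\tfrac{x^2}2-\tfrac{x^3}{12}
-\tfrac{x^4}{72}\bigr)e^{-2x}.
\]
This density vanishes at $0$, has total mass $1$ and has mean $119/64$.

As a check against a known result, take $N=1$ with arbitrary rates and put
$M_{n,k}=\int_0^\infty F_{n,k}(x)\,dx$. Integrating \eqref{eq:ode} gives, in
turn, $M_{1,0}=p_1/\mu$, $M_{0,0}=1/\lambda$ and $M_{1,1}=(1+p_1)/\mu$.
Hence
\[
\E[X_0]=M_{0,0}+M_{1,1}=\frac1\lambda+\frac2\mu-\frac1{\lambda+\mu},
\]
which is the mean age of the $M/M/1/1$ queue with blocking~\cite{Costa16}.

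\section{Related Work}

The model and the density formula are due to Rizk and Le Boudec~\cite{RLB},
and theirs is the only earlier proof for this system that we know of.
Dividing \eqref{eq:ode} by $p_n$ shows how the two proofs are related. The
functions $F_{n,k}/p_n$ satisfy backward equations with the rates
$\lambda p_{n-1}/p_n$ and $\mu p_m/p_n$, which are those of the reversed
chain. For $k<n$ they describe the backward component of~\cite{RLB}.
Lemma~\ref{lem:count} shows that the entries with $k=n$ already give the
stationary age. This is why the forward component and the Palm inversion can
be dropped.

Other general methods also start from the cycles between deliveries.
Inoue \emph{et al.}~\cite{Inoue19} express the law of the age through the
laws of the delay and of the peak age. Akar and Ulukus~\cite{Akar26} treat
the Erlang loss system, in which obsolete messages keep their servers. They
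follow a tagged message through a two-stage absorbing chain and then apply
Palm inversion. Stochastic hybrid systems give moments and moment generating
functions of the age~\cite{Yates20}. In that framework, Yates~\cite{Yates18}
ranks the messages in parallel servers by freshness, for a preemptive
policy.

The works closest to our argument are those of Dadlani
\emph{et al.}~\cite[Eq.~(12)]{Dadlani26} and Cao~\cite[Eq.~(20)]{Cao26}.
Both identify the stationary age in law with the time until the first
delivery of a message generated after a fixed instant. The former use this
with an absorbing chain of old and fresh packets to find the mean age for
unreliable parallel servers. The latter uses it to bound the age in slotted
finite-buffer queues. Lemma~\ref{lem:count} rests on the same identity, and
an absorbing chain for our model would have the same triangle of indices.
What we add is that, when obsolete messages leave the window, the event in
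question is simply $K_x\leq Z_x$. No marking or absorption is then needed,
and one array gives both the stationary age and the age at deliveries.

The remaining ingredients are classical. Comparing a queue length with a
count of recent arrivals is the idea of Haji and Newell~\cite{Haji71}; see
also~\cite{Bertsimas95}. Forward equations for a Markov chain together with
a count of some of its transitions are standard for Markovian point
processes~\cite{Neuts79}.

\section{Conclusion}

We gave an elementary proof of the stationary AoI distribution of the
$M/M/I_{\max}/I_{\max}^*$ system. It consists of a comparison of two
counters, one forward equation and an induction over scalar linear
equations. The structural fact behind it is \eqref{eq:Z}: the window holds
exactly the admitted messages that are newer than the one at the receiver.
The assumptions of Poisson generation and exponential delays serve only to
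make the two counters a Markov chain.

\section{Appendix}

\subsection{Comparison with the Printed Formula}

We compare \eqref{eq:rlb} with Theorem~V.1 in the arXiv text of~\cite{RLB},
where our $m$ is written $n'$.

First, that text writes $\tilde d_j$ for the exit rates of $Z$ and $d'_i$
for those of its time reversal. By the balance equations,
$d'_i=\tilde d_i=d_i$. The denominators $d'_i-\tilde d_j$ in the printed
statement therefore vanish for $i=j$, and also for $\{i,j\}=\{n,N\}$ when
$\lambda=(N-n)\mu$. These terms have to be read as $J_l(x,0)$, a case
that~\cite{RLB} evaluates just before its theorem.

Second, that text builds $\tilde c_l(x)$ by convolution from auxiliary
coefficients $c_{a,\ell}(x)$. These stand for the coefficient of $u^a$ in
$e^{d_j(x-u)}\int_{x-u}^\infty t^\ell e^{-d_jt}dt$, which is
\[
c_{a,\ell}(x)=\sum_{b=a}^{\ell}(-1)^a\binom ba x^{b-a}\,
\frac{\ell!}{b!\,d_j^{\,\ell-b+1}} .
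\]
The power of $d_j$ appears in the derivation in~\cite{RLB} but is missing
from the displayed definition of $c_{a,\ell}$. Once it is restored, the
convolution gives exactly the $\tilde c_l(x)$ of Corollary~\ref{cor:rlb}.

\begin{thebibliography}{99}

\bibitem{Kaul12}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one
update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.

\bibitem{RLB}
A.~Rizk and J.-Y. Le~Boudec, ``A Palm calculus approach to the distribution
of the age of information,'' arXiv:2204.04643, 2022.

\bibitem{Haji71}
R.~Haji and G.~F. Newell, ``A relation between stationary queue and waiting
time distributions,'' \emph{J. Appl. Probab.}, vol.~8, no.~3, pp. 617--620,
1971.

\bibitem{Bertsimas95}
D.~Bertsimas and D.~Nakazato, ``The distributional Little's law and its
applications,'' \emph{Oper. Res.}, vol.~43, no.~2, pp. 298--310, 1995.

\bibitem{Dadlani26}
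A.~Dadlani, M.~S. Kumar, O.~Ardakanian, and I.~Nikolaidis, ``Age of
information in updating systems with unreliable parallel servers,''
arXiv:2612.19341, 2026.

\bibitem{Cao26}
D.~Cao, ``A recursive characterization of age of information in G/G/1/C
queues,'' arXiv:2612.28057, 2026.

\bibitem{Costa16}
M.~Costa, M.~Codreanu, and A.~Ephremides, ``On the age of information in
status update systems with packet management,'' \emph{IEEE Trans. Inf.
Theory}, vol.~62, no.~4, pp. 1897--1910, 2016.

\bibitem{Inoue19}
Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general formula for the
stationary distribution of the age of information and its application to
single-server queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~12,
pp. 8305--8324, 2019.

\bibitem{Akar26}
N.~Akar and S.~Ulukus, ``Distribution of age of information in the Erlang
loss system,'' arXiv:2609.39667, 2026.

\bibitem{Yates20}
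R.~D. Yates, ``The age of information in networks: Moments, distributions,
and sampling,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~9,
pp. 5712--5728, 2020.

\bibitem{Yates18}
R.~D. Yates, ``Status updates through networks of parallel servers,'' in
\emph{Proc. IEEE ISIT}, 2018, pp. 2281--2285.

\bibitem{Neuts79}
M.~F. Neuts, ``A versatile Markovian point process,'' \emph{J. Appl.
Probab.}, vol.~16, no.~4, pp. 764--779, 1979.

\end{thebibliography}

\end{document}
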